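# On the Asymptotic Optimality of Grid Approximations of the Copositive Cone up to Nearly Linear Levels

Claude

*Autonomous unpublished manuscript*

**Abstract**

At level $r$, the outer polyhedral approximation of the $n\times n$ copositive cone due to Yıldırım and the inner one due to de Klerk and Pasechnik have relative errors at most $1/(r+2)$ and $1/(r+1)$ for standard quadratic optimization. Each has at most $\kappa(n,r)=\binom{n+r+2}{r+2}$ inequalities. We prove that no approximation chosen independently of the objective function is substantially smaller, even if it uses semidefinite constraints and arbitrarily many auxiliary variables. For every $\eta\in(0,1)$ there is a constant $C$ such that, if $n\ge C$ and $1\le r\le n/(\log n)^C$, matching either error bound requires a linear matrix inequality of order at least $\kappa(n,r)^{1-\eta}$. This determines the optimal exponent, including its leading constant, up to nearly exponential sizes. In the same model and range, and to the same precision, bounding the stability number within any fixed factor costs as much as enumeration. The main ingredient is a family of instances of linear size on which sums of squares are asymptotically no stronger than enumeration.

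**Key words:** Copositive cone, standard quadratic optimization, semidefinite extension complexity, sums of squares, maximum stable set.

**AMS Subject Classifications:** 90C22, 90C20, 90C05, 68Q17, 05C69.

## 1 Introduction

Let $\mathcal S$ be the space of real symmetric $n\times n$ matrices with the trace inner product, and let $\Delta_n$ be the unit simplex in $\mathbb R^n$. We study the cost of approximating the copositive cone

$$\mathcal C:=\{X\in\mathcal S: x^TXx\ge0\text{ for all }x\in\Delta_n\}.$$

The usual benchmark is the standard quadratic optimization problem

$$\mu^*(Q):=\min_{x\in\Delta_n}x^TQx=\max\{y:Q-yE\in\mathcal C\},$$

where $E$ is the matrix of all ones. For $\mathcal K\subseteq\mathcal S$, put

$$\mu_{\mathcal K}(Q):=\sup\{y:Q-yE\in\mathcal K\},\qquad \bar\mu(Q):=\max_{x\in\Delta_n}x^TQx.$$

We call $\mathcal K$ an *outer $\epsilon$-approximation* of $\mathcal C$ if

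$$0\le\mu_{\mathcal K}(Q)-\mu^*(Q)\le\epsilon\,(\bar\mu(Q)-\mu^*(Q))\quad\text{for all }Q\in\mathcal S. \tag{1}$$

It is an *inner $\epsilon$-approximation* if the same bounds hold for $\mu^*(Q)-\mu_{\mathcal K}(Q)$. These approximations are uniform: one set serves all objective functions.

Yıldırım's cone $\mathcal O^r$ [22] imposes $x^TXx\ge0$ at the points of $\Delta_n$ with a common denominator at most $r+2$. The cone $\mathcal I^r$ of de Klerk and Pasechnik [7] imposes $\langle zz^T-\operatorname{Diag}(z),X\rangle\ge0$ for all $z\in\mathbb N^n$ whose entries sum to $r+2$. By [3] and [22, Section 4.1], $\mathcal O^r$ is an outer $1/(r+2)$-approximation and $\mathcal I^r$ is an inner $1/(r+1)$-approximation. Each is defined by at most

$$\kappa(n,r):=\binom{n+r+2}{r+2}$$

inequalities. Yıldırım also showed that his bound on the gap between the two hierarchies is attained on stable set instances.

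This leaves open whether a different approximation can be much smaller at the same accuracy. There are reasons to expect so. The semidefinite hierarchies of Parrilo [16] and of Peña, Vera, and Zuluaga [18] strengthen $\mathcal I^r$. Auxiliary variables can give exponential savings for other cones [2]. Moreover, a semidefinite matrix indexed by monomials of degree $k$ controls moments of degree $2k$, which suggests that at least a square root could be saved.

We prove that no fixed power can be saved. For every $\eta\in(0,1)$ there is a constant $C$ such that, for $n\ge C$ and $1\le r\le n/(\log n)^C$, every semidefinite representation of a set with the error bound of $\mathcal O^r$ or of $\mathcal I^r$ has order at least

$$\kappa(n,r)^{1-\eta}$$

(Theorem 6.1). Consequently, if $\epsilon\to0$ and $\log(n\epsilon)/\log\log n\to\infty$, the smallest semidefinite $\epsilon$-approximation has order

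$$\exp\left((1+o(1))\,\frac{\log(n\epsilon)}{\epsilon}\right),$$

and the polyhedral grid approximations attain this order. We obtain a corresponding result for the stability number at every fixed approximation factor (Corollary 5.1).

The closest earlier results are the semidefinite lower bounds of Lee, Raghavendra, and Steurer [14], and their recent exponential strengthenings by Kothari and Lin [13] and by Pelleriti and Pokutta [17]. These bounds determine exponents only up to a constant factor. Our transfer from sums of squares to arbitrary semidefinite programs follows [13, 14], with an estimate that does not lose this factor.

The main new step is the construction of the hard instances. Instances built from linear algebra lose a factor of two, because a square can detect a relation whose variables are split between its two factors. In cryptography, this is the superposition attack on secret sharing [6]. We distribute the variables of a random parity system among random committees, an idea going back to Bracha [4], using a nonlinear sharing rule that resists this attack. The equations are then checked by pairwise comparisons, in the spirit of [11]. The comparisons use highly symmetric graphs without large cliques. The orthogonality property that we prove for these graphs is a finite counterpart of one known for unitary representations of automorphism groups [12].

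Section 2 collects the preliminaries. Section 3 constructs the hard instances, and Section 4 proves the transfer theorem. Sections 5 and 6 treat the stable set problem and standard quadratic optimization. Section 7 discusses the limits of the results.

## 2 Semidefinite Representations and Sums of Squares

In this section, we fix the model and record two standard tools.

A set has a *representation of order $R\ge1$* if it is a projection of the solution set of one $R\times R$ linear matrix inequality and any number of linear equations. Several blocks may be placed on a diagonal, so $R$ linear inequalities give a representation of order $R$. The *psd rank* of a nonnegative matrix $(f_{sy})$ is the least $R$ such that $f_{sy}=\langle A(s),B(y)\rangle$ for positive semidefinite $R\times R$ matrices $A(s),B(y)$.

The following lemma is the easy direction of the factorization theorem [8, 21].

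**Lemma 2.1** *Let $\mathcal P$ have a representation of order $R$. If $X_y\in\mathcal P$ and the affine functions $\ell_s$ are nonnegative on $\mathcal P$, then $(\ell_s(X_y))$ has psd rank at most $R+1$.*

*Proof.* Let $\mathcal A(u)\succeq0$ be the lifted description. Restrict $u$ to the affine hull of the feasible set, and restrict $\mathcal A$ to the range of a feasible matrix of maximum rank. The feasible set is unchanged and now has a Slater point. By duality, each $\ell_s$, as a function of $u$, equals $\langle A_s,\mathcal A(u)\rangle+a_s$ with $A_s\succeq0$ and $a_s\ge0$. Choose a lift $u_y$ of $X_y$ and use the factors $A_s\oplus a_s$ and $\mathcal A(u_y)\oplus1$. $\square$

Finite sets carry the uniform probability measure unless another one is specified, and $\mathbb E$ denotes its expectation. Hilbert spaces are real and finite-dimensional, and $[N]:=\{1,\dots,N\}$.

Let $\Omega=\Sigma_1\times\dots\times\Sigma_N$ be a finite product. For $J\subseteq[N]$, the operator $\mathbb E_J$ averages over the coordinates in $J$. A Hilbert-valued function $p$ on $\Omega$ has the orthogonal Efron–Stein decomposition

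$$p=\sum_{W\subseteq[N]}\hat p_W,\qquad \hat p_W:=\prod_{a\in W}(I-\mathbb E_{\{a\}})\,\mathbb E_{[N]\setminus W}\,p.$$

The component $\hat p_W$ depends only on the coordinates in $W$ and has mean zero in each of them. Also, $\|\hat p_W\|_\infty\le2^{|W|}\|p\|_\infty$. We say that $p$ has *degree at most $k$* if $\hat p_W=0$ for $|W|>k$. Equivalently, $p$ is a sum of functions of at most $k$ coordinates.

The *noise operator* $P_t$ is the average of $\mathbb E_J$ when $J$ contains each coordinate independently with probability $1-e^{-t}$. These operators are self-adjoint and satisfy $P_sP_t=P_{s+t}$.

We identify a linear functional $L$ on real functions on $\Omega$ with a signed measure, and write $\|L\|$ for its total variation. We call $L$ *$k$-positive* if $L(1)=1$ and $L(p^2)\ge0$ for every $p$ of degree at most $k$. Its marginals on at most $k$ coordinates are then probability measures.

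A *$k$-family* is a collection $(p_S)_{|S|\le k}$ of functions into a common Hilbert space, where $p_S$ depends only on the coordinates in $S$ and $\|p_S\|_\infty\le1$.

**Lemma 2.2** *Let $\tau\ge0$. Suppose that $L_0(1)=1$ and that $L_0(|\sum_Sp_S|^2)\ge-\tau$ for every $k$-family. Then there is a probability measure $\phi$ such that $(L_0+4^k\tau\phi)/(1+4^k\tau)$ is $k$-positive.*

*Proof.* Let $g=|p|^2\neq0$, where $p$ is Hilbert-valued of degree at most $k$. The functions $\hat p_S/(2^k\|p\|_\infty)$ form a $k$-family. Hence

$$\max_\phi\,\bigl(L_0(g)+4^k\tau\phi(g)\bigr)=L_0(g)+4^k\tau\max g\ge0.$$

The functions $g$, together with zero, form a convex cone. By the minimax theorem, one probability measure $\phi$ works for all of them. $\square$

## 3 Hard Instances for Sums of Squares

In this section, we construct constraint systems in which only slightly more than $k$ variables can be assigned consistently, while a $k$-positive functional sees an almost consistent assignment of many more. We begin with two components of constant size.

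### 3.1 Graphs without Large Cliques

Call a graph *admissible* if its clique number is at most $k$. Graphs have no loops, so equal vertices count as nonadjacent.

We use a theorem of Herwig [10]: every finite admissible graph $H_0$ is an induced subgraph of a finite admissible graph $H$ such that each isomorphism between induced subgraphs of $H_0$ extends to an automorphism of $H$.

**Lemma 3.1** *Let $2\le k<N$. There is a constant $C(N)$ with the following property. For every $\epsilon>0$, there are a finite admissible graph $H$ and a $k$-positive functional $\nu$ on $V(H)^N$ such that $\|\nu\|\le C(N)$ and*

$$\nu(z_a\text{ is not adjacent to }z_b)\le\epsilon\quad\text{for all }a\ne b.$$

It will be important that $C(N)$ does not depend on $\epsilon$.

*Proof.* Let $M$ be a large power of two. Let $H_0$ be the disjoint union of all admissible graphs on at most $M^2$ vertices, and let $H$ be given by Herwig's theorem. Implied constants below depend only on $N$.

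Fix a $k$-family $(p_S)$ on $V(H)^N$. For a tuple $\zeta$ of distinct vertices of $H_0$ indexed by $S$, let $v_S(\zeta)$ be the function $g\mapsto p_S(g\zeta)$ on $\operatorname{Aut}(H)$. Its $L^2$ norm is at most one. By the extension property, $\langle v_S(\zeta),v_T(\zeta')\rangle$ depends only on the equalities and adjacencies among the entries of $\zeta$ and $\zeta'$.

A *cross edge* joins a vertex occurring only in $\zeta$ to a vertex occurring only in $\zeta'$. We claim that deleting a cross edge changes the inner product by $O(M^{-1/2})$.

To see this, replace each endpoint by $M$ pairwise nonadjacent copies. Join the $i$th copy of the first endpoint to the $j$th copy of the second exactly when $\chi_{ij}=1$, where $\chi$ is a Hadamard matrix. The resulting graph is admissible and so occurs in $H_0$. We obtain vectors $v_i,v'_j$ of norm at most one with

$$\langle v_i,v'_j\rangle=\lambda_0+\lambda_1\chi_{ij},$$

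where $|\lambda_0|\le1$ and $2\lambda_1$ is the change in question. Multiply by $\chi_{ij}$ and sum. Since $\chi$ has operator norm $\sqrt M$, this gives $|\lambda_1|M^2\le2M^{3/2}$ and proves the claim.

For $W\subseteq S\cap T$, let $\Gamma^W_{S,T}$ be the inner product for two cliques $\zeta,\zeta'$ that agree on $W$, are otherwise disjoint, and have no cross edges. We next show that

$$\sum_{S,T}\Gamma^{S\cap T}_{S,T}\ge-O(M^{-1/2}). \tag{2}$$

Fix $W$ with $|W|\le k$. Take the complete multipartite graph with parts $\{a\}\times\{0,1\}$, $a\in W$. For each $\sigma\in\{0,1\}^W$, each $S\supseteq W$ with $|S|\le k$, and each $i\in[M]$, extend the clique selected by $\sigma$ to a clique $\zeta^{S,\sigma,i}$ indexed by $S$, using new vertices. Add no other edges. This graph is admissible and occurs in $H_0$ for large $M$.

For $i\ne i'$, the claim gives

$$\langle v_S(\zeta^{S,\sigma,i}),v_T(\zeta^{T,\sigma',i'})\rangle=\Gamma^{W'}_{S,T}+O(M^{-1/2}),$$

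where $W'=\{a:\sigma_a=\sigma'_a\}$. The pairs with $i=i'$ form a fraction $1/M$ of all pairs. Therefore,

$$0\le2^{-|W|}\Bigl\|\frac1M\sum_{S,\sigma,i}(-1)^{|\sigma|}v_S(\zeta^{S,\sigma,i})\Bigr\|^2=\sum_{S,T\supseteq W}\ \sum_{W'\subseteq W}(-1)^{|W\setminus W'|}\Gamma^{W'}_{S,T}+O(M^{-1/2}).$$

Summing over $W$ proves (2) by Möbius inversion.

Let $\mathcal X$ be the family of edge sets of admissible graphs on $[N]$. Choose real numbers $c_x$, $x\in\mathcal X$, with

$$\sum_{x\supseteq y}c_x=1\quad\text{for every }y\in\mathcal X.$$

This system is triangular, and its solution is independent of $M$. For $Y\in\mathcal X$, every function of $x\cap Y$ is a linear combination of the indicators of $x\supseteq y$ with $y\subseteq Y$. Hence, for every function $\psi$,

$$\sum_xc_x\,\psi(x\cap Y)=\psi(Y). \tag{3}$$

Choose an induced copy $\zeta^x$ of each $x$ in $H_0$. Let $\phi_x$ be the law of $g\zeta^x$ for uniform $g\in\operatorname{Aut}(H)$, and put $L_0:=\sum_xc_x\phi_x$. Then $L_0(1)=1$, and each nonadjacency event has $L_0$-measure zero.

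For $|S|,|T|\le k$, the union $Y$ of the complete graphs on $S$ and on $T$ is admissible. Deleting cross edges and applying (3), we obtain

$$L_0\langle p_S,p_T\rangle=\sum_xc_x\,\phi_{x\cap Y}\langle p_S,p_T\rangle+O(M^{-1/2})=\Gamma_{S,T}^{S\cap T}+O(M^{-1/2}).$$

By (2), Lemma 2.2 applies with $\tau=O(M^{-1/2})$. The resulting functional has total variation at most $\sum_x|c_x|$, and it gives measure $O(M^{-1/2})$ to each nonadjacency event. Take $M$ sufficiently large. $\square$

### 3.2 Sharing a Sign

The second component shares a sign among $j$ sites. A square cannot see much of the sign unless one of its two factors reads all $j$ shares.

**Lemma 3.2** *Let $j\ge3$ and $0<\lambda<1$. There are a finite set $\Xi$ and a function $g:\Xi^j\to\{\pm1\}$ with the following properties. For $w=\pm1$, let $\phi_w$ have density $1+wg$.*

*(a) The measure $\phi_w$ is a probability measure supported on $\{g=w\}$. Its marginals on $j-1$ coordinates are uniform.*

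*(b) There are operators $\Psi^0,\Psi^1$ on $L^2(\Xi^j)$, of norm at most $\sqrt2$, such that*

$$\phi_w(pp')=\langle(\Psi^0+w\Psi^1)p,(\Psi^0+w\Psi^1)p'\rangle$$

*for all $p,p'$. Moreover, $\|\Psi^1p\|_2\le\lambda\|p\|_2$ whenever $p$ has degree at most $j-1$.*

*Proof.* Take $\Xi=\{\pm1\}\times\mathbb F_2^D$ with $2^{j-D/2}\le\lambda$, and put

$$g\bigl((s_a,\xi_a)_{a\in[j]}\bigr):=\prod_as_a\prod_{a<b}(-1)^{\xi_a\cdot\xi_b}.$$

Averaging over any one sign $s_a$ proves (a).

Let $W,W'$ be proper subsets of $[j]$. If $W\cup W'\ne[j]$, then $\mathbb E(g\hat p_W\hat p_{W'})=0$. Otherwise, choose $a\in W\setminus W'$ and $b\in W'\setminus W$, and fix everything except $\xi_a,\xi_b$. The norm bound for the Hadamard matrix $((-1)^{\xi_a\cdot\xi_b})$, followed by the Cauchy–Schwarz inequality, gives

$$|\mathbb E(g\hat p_W\hat p_{W'})|\le2^{-D/2}\|\hat p_W\|_2\|\hat p_{W'}\|_2.$$

Thus $|\mathbb E(gp^2)|\le\lambda\|p\|_2^2$ on the space $\mathcal J$ of functions of degree at most $j-1$.

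Let $G_w$ be the compression to $\mathcal J$ of multiplication by $1+wg$. Then $\|G_w-I\|\le\lambda$, so $\|G_w^{1/2}-I\|\le\lambda$. The maps $p\mapsto\sqrt{1+wg}\,p$ and $p\mapsto G_w^{1/2}p$ induce the same inner product on $\mathcal J$. Hence an orthogonal operator $U_w$ on $L^2(\Xi^j)$ carries the first map to the second.

Define $\Psi^0,\Psi^1$ by $(\Psi^0+w\Psi^1)p=U_w(\sqrt{1+wg}\,p)$ for $w=\pm1$. The identity in (b) and the bounds by $\sqrt2$ follow. On $\mathcal J$ we have $\Psi^1=(G_1^{1/2}-G_{-1}^{1/2})/2$, which has norm at most $\lambda$. $\square$

### 3.3 Instances of Linear Size

A *conflict system* on $N$ sites consists of finite label sets $\Sigma_1,\dots,\Sigma_N$ and, for each pair of sites, a set of conflicting pairs of labels. Two sites are *linked* if this set is nonempty. For $z\in\Omega=\prod_a\Sigma_a$, let $\operatorname{conf}(z)$ count the pairs of sites whose labels conflict. The *capacity* is the largest number of sites that can be labeled without a conflict.

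**Theorem 3.1** *For every $\eta\in(0,1)$ and $\rho\ge1$, there is a constant $C\ge1$ with the following property. For each integer $K\ge2$, there are a conflict system on $N=\lceil4\rho K\rceil$ sites and a $k$-positive functional $L$ on its labelings such that:*

*(a) $2\le k\le K$ and $k+1\ge(1-\eta)(K+1)$;*

*(b) the capacity is at most $K$, and at most $CN$ pairs are linked;*

*(c) $L(\operatorname{conf})\le N/4$ and $|\Omega|\,\|L\|\le e^{CN}$.*

*Proof.* For any finite range of $K$, use Lemma 3.1 with $k=K$ and $\epsilon=1/(2N)$, letting nonadjacent vertices conflict. The constant $C$ absorbs these cases. We may therefore assume that $K$ is large in terms of $\eta$ and $\rho$. Put $k:=\lceil(1-\eta)K\rceil$.

**Step 1: An unsatisfiable system.** Choose $40N$ independent random equations $w_iw_{i'}w_{i''}=\pm1$ in variables $w\in\{\pm1\}^N$. Each equation has three distinct variables and a uniform sign. Let $\operatorname{viol}_e(w)\in\{0,1\}$ indicate that $w$ violates equation $e$.

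By Hoeffding's inequality and union bounds, with probability $1-o(1)$, every assignment violates at least $13N$ equations, and every set of at most $N/100$ variables meets at most $7N$ equations.

We also use the theorem of Grigoriev [9] and Schoenebeck [19] in the following form. There is an absolute constant $\delta\in(0,1/100]$ such that, with probability $1-o(1)$ and with $d:=\lfloor\delta N\rfloor$, there is a linear functional $\widetilde{\mathbb E}$ on functions of $w$ that takes values in $\{0,\pm1\}$ on monomials and satisfies

$$\widetilde{\mathbb E}\,1=1,\qquad\widetilde{\mathbb E}\,q^2\ge0,\qquad\widetilde{\mathbb E}(\operatorname{viol}_e\,q)=0\quad\text{for all }e\text{ and all }q\text{ of degree at most }8d. \tag{4}$$

Fix a system with all these properties. Note that $\|\widetilde{\mathbb E}\|\le2^N$.

**Step 2: Committees.** Assign to each variable $i$ an independent uniform set $Z_i$ of $h$ sites, called its *committee*. Put

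$$j:=\left\lceil\frac{(1-\eta/2)h}{4\rho}\right\rceil.$$

A set $S$ of sites *opens* $i$ if $|S\cap Z_i|\ge j$. Write $\operatorname{op}(S)$ for the set of variables that it opens.

As $K$ grows, $k/N\to(1-\eta)/(4\rho)$ and $K/N\to1/(4\rho)$. By Hoeffding's inequality for sampling without replacement, we can fix $h$, depending only on $\eta,\rho$, so that $j\ge3$ and each of the following events has probability at most $8^{-1/\delta}$:

- a given set of at most $k$ sites opens a given variable;
- a given set of more than $K$ sites fails to open a given variable.

For a given set, the probability that the relevant event occurs for more than $d$ variables is at most $2^N8^{-N}$. There are $2^N$ sets. Thus, with probability $1-o(1)$,

$$|\operatorname{op}(S)|\le d\ \text{ if }|S|\le k,\qquad|\operatorname{op}(S)|\ge N-d\ \text{ if }|S|>K. \tag{5}$$

The expected number of equations whose three committees are not pairwise disjoint is at most $120h^2$. Fix committees that satisfy (5) and have at most $N$ such equations. Discard these equations.

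**Step 3: The conflict system.** Let $\lambda\in(0,1)$ and $\epsilon>0$ be constants to be chosen, in this order. Below, $C_1,C_2,\dots$ depend only on $\eta,\rho$. In particular, they do not depend on $\lambda$ or $\epsilon$.

Take $\Xi$ and $g$ from Lemma 3.2, and put $u:=3j$. Apply Lemma 3.1 with $u$ coordinates and clique number at most $u-1$. This gives a graph $H$ and a $(u-1)$-positive functional $\nu$ with $\|\nu\|\le C(u)$.

We define three kinds of objects.

- A *quorum* is a pair $(i,U)$ with $U\subseteq Z_i$ and $|U|=j$. Each site of $U$ holds a *share* in $\Xi$ for this quorum. The *value* of the quorum is $g$ applied to its shares.
- A *test* consists of a retained equation and one quorum for each of its three variables. It involves $u$ distinct sites. It *fails* if the three values violate the equation.
- A *guard* is a test together with an assignment of its $u$ shares that makes it fail. A site of the test is *active* in the guard if its actual share agrees with this assignment.

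There are at most $C_1N$ quorums and at most $C_1N$ tests.

A label of a site specifies all its shares, together with a vertex of $H$ for each guard in which the site is active. Two labels conflict if, in some guard, both sites are active and their vertices are nonadjacent. At most $40N\binom{3h}{2}$ pairs of sites are linked.

Suppose that a set $S$ of more than $K$ sites is labeled. For every variable opened by $S$, choose a quorum inside $S$ and give the variable its value. Assign the other variables arbitrarily. By Step 1 and (5), at least $13N-7N-N>0$ violated equations are retained and have all three variables opened.

Hence some test inside $S$ fails, and all its $u$ sites are active in the corresponding guard. Since $H$ has no clique of size $u$, two of them conflict. This proves (b).

**Step 4: The functional.** Let $\sigma$ denote an assignment of all shares. Let $\pi$ assign a vertex to every site of every guard, whether active or not. Discarding the vertices of inactive sites gives a labeling $z(\sigma,\pi)$.

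For $w\in\{\pm1\}^N$, let $\boldsymbol\phi_w$ be the product of the measures $\phi_{w_i}$ over all quorums $(i,U)$. Let $\boldsymbol\nu$ be the product of copies of $\nu$ over all guards. Define

$$L_0(f):=\widetilde{\mathbb E}_w\,\boldsymbol\phi_w\,\boldsymbol\nu\bigl(f(z(\sigma,\pi))\bigr),$$

where $\boldsymbol\nu$ acts on $\pi$ and $\boldsymbol\phi_w$ acts on $\sigma$. Then $L_0(1)=1$.

The shares of any two sites have a law that does not depend on $w$, by Lemma 3.2(a). Their vertices have a probability distribution under $\boldsymbol\nu$, with nonadjacency probability at most $\epsilon$ in each common guard. There are at most $C_1N|\Xi|^u$ guards. Thus, once $\lambda$ is fixed, we can choose a constant $\epsilon$ such that

$$L_0(\operatorname{conf})\le N/8. \tag{6}$$

**Step 5: Dependence on the shared signs.** Let $\boldsymbol\Psi_w$ be the tensor product of the operators $\Psi^0+w_i\Psi^1$ over all quorums. For Hilbert-valued functions $v,v'$ of $\sigma$,

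$$\boldsymbol\phi_w\langle v,v'\rangle=\langle\boldsymbol\Psi_wv,\boldsymbol\Psi_wv'\rangle.$$

For a set $B$ of variables, call $v$ *$B$-tame* if it has degree at most $j-1$ in the shares of each quorum of each variable outside $B$.

Suppose that $v$ is $B$-tame and $|B|\le2d$. Expand the tensor product defining $\boldsymbol\Psi_wv$. Keep the terms having at most $d$ factors $\Psi^1$ on quorums of variables outside $B$. Their sum $q_v(w)$ has degree at most $|B|+d\le3d$ in $w$. By Lemma 3.2(b), each omitted term has norm at most $2^{C_1N/2}\lambda^d\|v\|_\infty$. Hence

$$\|\boldsymbol\Psi_wv-q_v(w)\|\le3^{C_1N}\lambda^d\|v\|_\infty,\qquad\|\boldsymbol\Psi_wv\|\le\|v\|_\infty. \tag{7}$$

**Step 6: Approximate positivity.** Let $(p_S)$ be a $k$-family on $\Omega$, regarded as a family of functions of $(\sigma,\pi)$.

Consider the functions of $\pi$ that have degree at most $u-1$ in each guard. On this space,

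$$[f,f']:=\boldsymbol\nu\langle f,f'\rangle$$

is a tensor product of positive semidefinite forms. Taking the quotient by null vectors gives a Hilbert space. If $f$ ignores at least one vertex of every guard, then $[f,f]\le\|f\|_\infty^2$, because proper marginals of $\nu$ are probability measures.

Let $\psi_S(\sigma)$ be one if no test whose sites all lie in $S$ fails, and zero otherwise. Put $v_S(\sigma):=\psi_S(\sigma)p_S(\sigma,\cdot)$. This function of $\pi$ ignores a vertex of every guard: if all sites of a guard are active and lie in $S$, then $\psi_S=0$. Thus $v_S$ is Hilbert-valued, with $\|v_S\|_\infty\le1$. It depends only on shares held by $S$, so it is $\operatorname{op}(S)$-tame. We have

$$\boldsymbol\nu\Bigl|\sum_Sp_S\Bigr|^2=\Bigl[\sum_Sv_S,\sum_Sv_S\Bigr]+\sum_{S,T}(1-\psi_S\psi_T)\,\boldsymbol\nu\langle p_S,p_T\rangle. \tag{8}$$

By (5) and (7), the $\boldsymbol\phi_w$-expectation of the first term differs from $\|\sum_Sq_{v_S}(w)\|^2$ by at most $C_2^N\lambda^d$, uniformly in $w$. The functional $\widetilde{\mathbb E}$ is nonnegative on this sum of squares.

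For the other terms, fix $S,T$ and put $B:=\operatorname{op}(S)\cup\operatorname{op}(T)$. Let $\mathcal G(\sigma)$ be the set of guards whose sites are all active and either all lie in $S$ or all lie in $T$. This set is determined by the shares of the variables in $B$, and it contains at most one guard per test. Summing explicitly over the vertices $\pi'$ of these guards gives

$$\boldsymbol\nu\langle p_S,p_T\rangle=\sum_{\pi'}\nu^{\otimes\mathcal G(\sigma)}(\pi')\,\bigl[p_S(\sigma,\pi',\cdot),p_T(\sigma,\pi',\cdot)\bigr].$$

Both functions in the brackets ignore a vertex of every guard.

Take a direct sum of copies of our Hilbert space, indexed by all possible pairs $(\mathcal G,\pi')$. Multiply each of the two functions by $|\nu^{\otimes\mathcal G}(\pi')|^{1/2}$, and put the sign of the weight into the first. The last expression becomes $\langle v(\sigma),v'(\sigma)\rangle$, where

$$\|v\|_\infty^2,\ \|v'\|_\infty^2\le C(u)^{C_1N}.$$

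The function $v$ depends only on the shares held by $S$ and the shares of variables in $B$. The same holds for $v'$ with $T$ in place of $S$. Both are therefore $B$-tame. By (7), their $\boldsymbol\phi_w$-inner product is within $C_3^N\lambda^d$ of $\langle q_v(w),q_{v'}(w)\rangle$, which has degree at most $6d$.

On the support of $\boldsymbol\phi_w$, a test fails exactly when $w$ violates its equation. There we have

$$1-\psi_S\psi_T=1-\prod_e(1-\operatorname{viol}_e)=\sum_e\operatorname{viol}_e\prod_{e'<e}(1-\operatorname{viol}_{e'}),$$

where $e,e'$ range over the equations having a test inside $S$ or inside $T$. All their variables belong to $B$. Each product on the right consequently has degree at most $2d$. By (4),

$$\widetilde{\mathbb E}\bigl((1-\psi_S\psi_T)\langle q_v,q_{v'}\rangle\bigr)=0.$$

Summing the errors in (8) and using $\|\widetilde{\mathbb E}\|\le2^N$, we conclude that

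$$L_0\Bigl(\Bigl|\sum_Sp_S\Bigr|^2\Bigr)\ge-C_4^N\lambda^d.$$

Since $d\ge\delta N/2$ for large $N$, we can choose a constant $\lambda$ for which $C_4^N\lambda^d\le8^{-N}$. Choose $\epsilon$ as in Step 4, and let $L$ be given by Lemma 2.2 with $\tau=8^{-N}$. By (6),

$$L(\operatorname{conf})\le N/8+2^{-N}N^2\le N/4.$$

All parameters are now constants depending on $\eta,\rho$. There are $O(N)$ shares and guards, so $|\Omega|$ and $\|L\|$ are $e^{O(N)}$. This proves (c). $\square$

## 4 From Sums of Squares to Semidefinite Programs

In this section, we turn a $k$-positive functional into a psd rank bound with exponent $k+1$.

We first need a smoothing estimate. It is a variant, for arbitrary alphabets, of [13, Lemma 3.3]. The multiscale stopping argument is due to Kothari and Lin.

**Lemma 4.1** *Let $0<t\le1$, and let $q\ge1$ and $\ell\ge32q^22^q/t$ be integers. Let $F$ map a finite product space to symmetric $R\times R$ matrices of operator norm at most one. Suppose that $\mathbb E(v^TFv)\ge0$ for every $\mathbb R^R$-valued $v$ of degree at most $\ell$. Then every matrix function $B$ with $0\preceq B\preceq I$ satisfies*

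$$\mathbb E\langle F,P_tB\rangle\ge-7R\exp(-2^{q-1}).$$

*Proof.* Define

$$u(s):=\max_{0\preceq B\preceq I}\bigl(-\mathbb E\langle F,P_sB\rangle\bigr),$$

so that $0\le u(s)\le R$. For $0\le i\le q$, put

$$\theta_i:=2^{i-q}t/4,\qquad\tau_i:=-\log(1-\theta_i),\qquad b_i:=4i^22^i.$$

Give the coordinates independent uniform marks in $[0,1]$, and let $J_i$ contain those with marks at most $\theta_i$.

Fix $B$ and write $X=B^{1/2}$. For a set $W$ of coordinates, let $\iota(W)$ be the first $i$ with $|W\cap J_i|>b_i$, or $\infty$ if there is none. Put $X^{(i)}:=\sum_{\iota(W)=i}\hat X_W$. Since $\mathbb E_J(\hat X_W\hat X_{W'})=0$ whenever $W\cap J\ne W'\cap J$, we have

$$\mathbb E_{J_q}B=\mathbb E_{J_q}\bigl[(X^{(\infty)})^2\bigr]+\sum_{i=0}^q\mathbb E_{J_q}\bigl[(X^{(i)})^2\bigr]. \tag{9}$$

For finite $i$, the function $X^{(i)}$ depends on the marks only through $J_0,\dots,J_i$. Let $B_i\succeq0$ be the average of $\mathbb E_{J_i}[(X^{(i)})^2]$ over the marks. The average of the $i$th term of (9) is then $P_{\tau_q-\tau_i}B_i$.

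We claim that $B_i\preceq a_iI$, where $a_0:=1/4$ and $a_i:=\exp(-2^{i+1})$ for $i\ge1$. For $i=0$,

$$\mathbb E_{J_0}\bigl[(X-\mathbb E_{J_0}X)^2\bigr]\preceq\mathbb E_{J_0}\bigl[(X-I/2)^2\bigr]\preceq I/4.$$

For $i\ge1$, fix $J_i$ and group the components of $X$ according to $U=W\cap J_i$. The $\mathbb E_{J_i}$-averages of the squares of these groups sum to $\mathbb E_{J_i}B\preceq I$. A group contributes to $X^{(i)}$ only if $|U|>b_i$ and $|U\cap J_{i-1}|\le b_{i-1}$. Given $J_i$, each of its elements lies in $J_{i-1}$ independently with probability $1/2$. Hoeffding's inequality bounds the probability of contributing by

$$\exp\left(-\frac{(b_i-2b_{i-1})^2}{2b_i}\right)\le a_i.$$

The claim follows.

Next, write $X^{(\infty)}=V+V'$, where $V$ collects the components of degree at most $\ell$. We have $\theta_q\ell\ge2b_q$. By the Chernoff bound, a set with $|W|>\ell$ has $\iota(W)=\infty$ with probability at most $\exp(-2^q)$. With Frobenius norms, the average of $\|V'\|_2^2$ is therefore at most $R\exp(-2^q)$. Also, $\|V\|_2,\|V'\|_2\le\sqrt R$.

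Fixing coordinates of a function does not increase its degree. Hence, for $s\ge\tau_q$, the function $F':=\mathbb E_{J_q}P_{s-\tau_q}F$ satisfies the same hypotheses as $F$. Applying them to the columns of $V$ gives

$$\mathbb E\langle F',(X^{(\infty)})^2\rangle\ge-3\sqrt R\,\|V'\|_2.$$

Apply $P_{s-\tau_q}$ to (9), pair with $F$, and average over the marks. We obtain

$$u(s)\le3Re^{-2^{q-1}}+\sum_{i=0}^qa_i\,u(s-\tau_i)\qquad(s\ge\tau_q). \tag{10}$$

Put $\beta:=2^q/t$. Since $\tau_i\le2\theta_i$,

$$\sum_ia_ie^{\beta\tau_i}\le\frac{e^{1/2}}4+\sum_{i\ge1}e^{-3\cdot2^{i-1}}<\frac12.$$

Induction on $\lceil s/\tau_0\rceil$ in (10) now gives

$$u(s)\le Re^{-\beta(s-\tau_q)}+6Re^{-2^{q-1}}\quad\text{for all }s\ge0,$$

the case $s\le\tau_q$ being immediate. Take $s=t$ and use $\tau_q\le t/2$. $\square$

For $m\ge1$, let $y$ range over $\Sigma_1^m\times\dots\times\Sigma_N^m$, regarded as a product with $Nm$ coordinates. For $s\in[m]^N$, put $y_s:=(y_{1,s_1},\dots,y_{N,s_N})\in\Omega$.

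**Theorem 4.1** *Let $L$ be $k$-positive on $\Omega$, let $f:\Omega\to[0,1]$, and suppose that $L(P_tf)\le-2\gamma$ for some $t,\gamma\in(0,1]$. Let $R$ be the psd rank of the matrix $(f(y_s))_{s,y}$. Put*

$$\Lambda:=|\Omega|\,\|L\|/\gamma,\qquad\omega:=\log(42\Lambda R^2).$$

*Then, for an absolute constant $c>0$,*

$$R\ge\frac1{12\Lambda^2}\left(\frac{c\,t\,(k+1)\,m}{\omega\log^2\omega}\right)^{k+1}.$$

*Proof.* Let $D$ be the density of $L/\gamma+\mathbb E$ with respect to the uniform measure. Then $|D|\le2\Lambda$ and $\mathbb E(DP_tf)\le-1$. Moreover, $\mathbb E(D|p|^2)\ge\|p\|_2^2$ for $p$ of degree at most $k$.

Split an arbitrary $p$ into its part $p'$ of degree at most $k$ and the remainder $p''$. We obtain

$$\mathbb E(D|p|^2)\ge\|p'\|_2^2-4\Lambda\|p'\|_2\|p''\|_2-2\Lambda\|p''\|_2^2\ge-6\Lambda^2\|p''\|_2^2. \tag{11}$$

Take a factorization $f(y_s)=\langle A(s),B(y)\rangle$ of order $R$. By minimality, the matrices $B(y)$ have no common kernel. After a congruence, we may assume that $I$ maximizes the determinant on their convex hull. The optimality condition gives $\operatorname{trace}B(y)\le R$. Since $I$ belongs to this convex hull and $f\le1$, we also have $\operatorname{trace}A(s)\le1$.

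Define $F(y):=\mathbb E_s\,D(y_s)A(s)$. Then

$$\|F(y)\|\le2\Lambda,\qquad\mathbb E\langle F,P_tB\rangle=\mathbb E(DP_tf)\le-1. \tag{12}$$

Let $q$ be the least integer with $2^{q-1}>\omega$, and put $\ell:=\lceil32q^22^q/t\rceil$. Thus $\ell=O(\omega\log^2\omega/t)$.

Let $v$ have degree at most $\ell$. For each $s$, fix the coordinates not selected by $s$ and apply (11) to $A(s)^{1/2}v$. Only components $\hat v_W$ for which $W$ contains more than $k$ selected coordinates contribute to the remainder. For $|W|\le\ell$, this happens with probability at most $\binom\ell{k+1}m^{-(k+1)}$ over $s$. Since $\|A(s)\|\le1$,

$$\mathbb E(v^TFv)\ge-\xi\|v\|_2^2,\qquad\xi:=6\Lambda^2\binom\ell{k+1}m^{-(k+1)}.$$

Suppose that $\xi\le1/(2R)$. Apply Lemma 4.1 to $(F+I/(2R))/(3\Lambda)$ and $B/R$. It gives

$$\mathbb E\langle F+I/(2R),P_tB\rangle\ge-21\Lambda R^2e^{-2^{q-1}}>-\frac12.$$

By (12) and $\operatorname{trace}B\le R$, the left side is at most $-1/2$, a contradiction. Hence $\xi>1/(2R)$. The theorem follows from $\binom\ell{k+1}\le(e\ell/(k+1))^{k+1}$. $\square$

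## 5 The Stable Set Problem

In this section, we combine Theorems 3.1 and 4.1. Let $A_G$ and $\alpha(G)$ denote the adjacency matrix and the stability number of a graph $G$. The theorem of Motzkin and Straus [15] states that

$$\mu^*(I+A_G)=1/\alpha(G).$$

**Theorem 5.1** *For every $\eta\in(0,1)$ and $\rho\ge1$, there is $c>0$ such that the following holds for all integers $2\le K\le n$. The matrix with entries*

$$x^T(I+A_G)x-\frac1{\rho K},$$

*indexed by $x\in\Delta_n$ and by the graphs $G$ on $[n]$ with $\alpha(G)\le K$, has psd rank at least*

$$\left(\frac{cn}{K\log^3n}\right)^{(1-\eta)(K+1)}. \tag{13}$$

*Proof.* Take the conflict system, the functional $L$, and the constant $C$ from Theorem 3.1. We may assume that the base in (13) is at least one. For sufficiently small $c$, this implies $m:=\lfloor n/N\rfloor\ge1$.

For $y\in\prod_a\Sigma_a^m$, define a graph $G_y$ with vertices $(a,i)\in[N]\times[m]$. Two distinct vertices are adjacent if they belong to the same site or if their labels in $y$ conflict. Add $n-Nm$ vertices adjacent to all other vertices. The capacity bound gives $\alpha(G_y)\le K$.

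For $s\in[m]^N$, let $x_s$ be the uniform distribution on the vertices $(a,s_a)$. The entry indexed by $x_s$ and $G_y$ is $f(y_s)$, where

$$f(z):=\frac{N+2\operatorname{conf}(z)}{N^2}-\frac1{\rho K}.$$

The Motzkin–Straus theorem shows that $0\le f\le1$.

Put $t:=1/(8C)$. Applying $P_t$ increases the indicator of a conflict on a linked pair by at most $2t$. The pair marginals of $L$ are probability measures, so

$$L(P_t\operatorname{conf})\le N/4+2tCN=N/2.$$

Since $N\ge4\rho K$, we get $L(P_tf)\le-2/N$.

Apply Theorem 4.1 with $\gamma=1/N$. Here $\Lambda=e^{O(K)}$, with implied constants depending on $\eta,\rho$. We may assume that the psd rank $R$ of this submatrix is at most $n^{K+1}$. Then $\omega\log^2\omega=O(K\log^3n)$. As $m=\Omega(n/K)$ and $k+1\ge(1-\eta)(K+1)$, we obtain

$$R\ge\left(\frac{cn}{K\log^3n}\right)^{k+1}$$

for a suitable $c>0$. This implies (13). $\square$

We will use the following elementary estimate. For fixed $c>0$ and $\theta\in(0,1)$, and sufficiently large $C$,

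$$\frac{cn}{K\log^3n}\ge\left(\frac{2en}K\right)^{1-\theta}\quad\text{if }n\ge C\text{ and }1\le K\le\frac n{(\log n)^C}. \tag{14}$$

**Corollary 5.1** *For every $\eta\in(0,1)$ and $\rho\ge1$, there is a constant $C$ with the following property. Let $n\ge C$ and $2\le K\le n/(\log n)^C$. Suppose that $\mathcal K\subseteq\mathcal C$ has a representation of order $R$, and that*

$$\mu_{\mathcal K}(I+A_G)\ge\frac1{\rho K}$$

*for every graph $G$ on $[n]$ with $\alpha(G)\le K$. Then*

$$R\ge\binom{n+K}{K+1}^{1-\eta}.$$

*Proof.* Let $\mathcal P$ consist of the matrices $Q$ such that $Q-yE\in\mathcal K$ for some $y\ge1/(2\rho K)$. It has a representation of order $R+1$ and contains all the matrices $I+A_G$ in question. For each $x\in\Delta_n$, the function $Q\mapsto x^TQx-1/(2\rho K)$ is nonnegative on $\mathcal P$.

Apply Lemma 2.1, Theorem 5.1 with parameters $\eta/3$ and $2\rho$, and (14) with $\theta=\eta/3$. This gives

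$$R+2\ge(2en/K)^{(1-\eta/3)^2(K+1)}\ge\binom{n+K}{K+1}^{1-2\eta/3}.$$

The assertion follows for large $n$. $\square$

Baek and Vargas [1] recently proved that level $\alpha(G)-1$ of Parrilo's hierarchy gives $\alpha(G)$ exactly. Level $K-1$ has a representation of order $\binom{n+K}{K+1}$, by a Gram matrix indexed by the monomials of degree $K+1$. Thus, in the range of Corollary 5.1, allowing any fixed approximation factor does not reduce the leading constant in the exponent.

## 6 Standard Quadratic Optimization

We now prove that the exponents of $\mathcal O^r$ and $\mathcal I^r$ are optimal.

**Theorem 6.1** *For every $\eta\in(0,1)$, there is a constant $C$ with the following property. Let $n\ge C$ and $1\le r\le n/(\log n)^C$. If $\mathcal K$ is an outer $1/(r+2)$-approximation or an inner $1/(r+1)$-approximation of $\mathcal C$, then every representation of $\mathcal K$ has order at least*

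$$\kappa(n,r)^{1-\eta}.$$

*Proof.* Let $\mathcal K$ have a representation of order $R$. Put

$$\theta:=\eta/12,\qquad K:=\lceil(1-\theta)(r+2)\rceil-1.$$

Then $2\le K\le3r$, $K+1\ge(1-\theta)(r+2)$, and

$$\frac1K-\frac1{r+2}>\frac\theta K. \tag{15}$$

We construct a set $\mathcal P$ that contains $I+A_G$ whenever $\alpha(G)\le K$, and on which $\mu^*\ge\theta/(2K)$.

In the outer case, let

$$\mathcal P:=\left\{Q:\ Q_{ij}\le1\text{ for all }i,j,\quad Q-yE\in\mathcal K\text{ for some }y\ge\frac{1-\theta/2}K\right\}.$$

It contains the required matrices because $\mu_{\mathcal K}\ge\mu^*$. For $Q\in\mathcal P$ we have $\bar\mu(Q)\le1$. By (1) and (15),

$$\frac{r+1}{r+2}\,\mu^*(Q)\ge\frac{1-\theta/2}K-\frac1{r+2}\ge\frac\theta{2K}.$$

In the inner case, let

$$\mathcal P:=\left\{Q:\ Q-yE\in\mathcal K\text{ for some }y\ge\frac\theta{2K}\right\}.$$

The lower bound on $\mu^*$ follows from $\mu_{\mathcal K}\le\mu^*$. If $Q=I+A_G$ and $\alpha(G)\le K$, then $\bar\mu(Q)=1$. The error bound and (15) give

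$$\mu_{\mathcal K}(Q)\ge\frac{r+2}{r+1}\left(\mu^*(Q)-\frac1{r+2}\right)>\frac\theta K,$$

so $Q\in\mathcal P$.

In both cases, $\mathcal P$ has a representation of order at most $R+n^2+1$. Apply Lemma 2.1, and Theorem 5.1 with parameters $\theta$ and $\rho=2/\theta$. Using $K\le3r$, the estimate (14) with $r$ in place of $K$, and $\kappa(n,r)\le(2en/r)^{r+2}$, we obtain

$$R+n^2+2\ge(2en/r)^{(1-\theta)^3(r+2)}\ge\kappa(n,r)^{1-\eta/4}.$$

Since $\kappa(n,r)\ge n^3/6$, it follows that $R\ge\kappa(n,r)^{1-\eta}$ for large $n$. $\square$

**Corollary 6.1** *Let $n\to\infty$ and $\epsilon=\epsilon(n)\to0$, with $\log(n\epsilon)/\log\log n\to\infty$. The least order of a representation of an outer $\epsilon$-approximation of $\mathcal C$ is*

$$\exp\left((1+o(1))\,\epsilon^{-1}\log(n\epsilon)\right).$$

*The same holds for inner approximations. These orders are attained by $\mathcal O^r$ and $\mathcal I^r$, respectively, with $r=\lceil1/\epsilon\rceil$.*

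*Proof.* For the lower bound, use Theorem 6.1 with $r=\lfloor1/\epsilon\rfloor-2$ and let $\eta$ tend to zero. For either choice of $r$, we have $\log\kappa(n,r)=(1+o(1))\epsilon^{-1}\log(n\epsilon)$. $\square$

### 6.1 Relations to Previous Lower Bounds

The transfer theorems of [14] and [13] turn a $k$-positive functional into bounds with exponents roughly $k/2$ and $k/4$, respectively. Theorem 4.1 has exponent $k+1$. It uses the same type of separating functional, but estimates the remainder quadratically in (11) and normalizes the factors by their traces. This improvement determines the optimal size only in combination with Theorem 3.1, which brings $k$ within a factor $1-\eta$ of the capacity while keeping $\log(|\Omega|\,\|L\|)$ linear in $K$.

Pelleriti and Pokutta [17] prove bounds $\exp(\Omega(n))$ for the weighted stable set problem within any fixed factor, on a single graph of bounded degree. Their bounds reach the linear regime, which ours do not, but they do not determine the constant in the exponent.

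Vargas, Vera, and Dickinson [20] give graphs on which the hierarchy of [18] needs $\alpha(G)-1$ levels to be exact. Corollary 5.1 concerns fixed approximation factors and all uniform semidefinite approximations.

Level $r$ of each hierarchy in [16, 18] contains $\mathcal I^r$. Parrilo's level $r$ has a representation of order at most $\kappa(n,r)$ and contains level $r$ of [18]. Corollary 6.1 therefore shows that both hierarchies have worst-case relative error $(1+o(1))/r$ whenever $r\to\infty$ and $\log(n/r)/\log\log n\to\infty$. In this range, their semidefinite constraints do not improve even the leading constant of the polyhedral error bound.

## 7 Concluding Remarks

We have shown that, at levels $1\le r\le n/(\log n)^{C(\eta)}$ and for large $n$, no uniform semidefinite approximation reduces the size of the grid approximations to a power below $1-\eta$ while retaining their worst-case accuracy.

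The restriction on $r$ comes from the logarithmic losses in Section 4. The instances of Theorem 3.1 have linear size and do not impose it. We have not proved the sharp exponent for the remaining levels $r=o(n)$. A version of Lemma 4.1 in which $\ell$ is proportional to $2^q/t$ would be the natural tool for that range.

Our bounds concern constraints chosen before the objective function is known. They do not apply to adaptive methods such as that of Bundfuss and Dür [5], or to relaxations whose constraints use the edges of the input graph. Within the range considered here, a semidefinite formulation with a better worst-case exponent must let its constraints depend on the instance.

## References

[1] J. Baek and L. F. Vargas. Sum-of-squares certificates for copositive matrices via recursive identities: The de Klerk–Pasechnik conjecture and Hoffman–Pereira matrices. arXiv:2609.01010, 2026.

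[2] A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. *Mathematics of Operations Research*, 26(2):193–205, 2001.

[3] I. M. Bomze and E. de Klerk. Solving standard quadratic optimization problems via linear, semidefinite and copositive programming. *Journal of Global Optimization*, 24:163–185, 2002.

[4] G. Bracha. An $O(\log n)$ expected rounds randomized Byzantine generals protocol. *Journal of the ACM*, 34(4):910–920, 1987.

[5] S. Bundfuss and M. Dür. An adaptive linear approximation algorithm for copositive programs. *SIAM Journal on Optimization*, 20(1):30–53, 2009.

[6] I. Damgård, J. Funder, J. B. Nielsen, and L. Salvail. Superposition attacks on cryptographic protocols. In *Information Theoretic Security (ICITS 2013)*, pages 142–161. Springer, 2014.

[7] E. de Klerk and D. V. Pasechnik. Approximation of the stability number of a graph via copositive programming. *SIAM Journal on Optimization*, 12(4):875–892, 2002.

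[8] J. Gouveia, P. A. Parrilo, and R. R. Thomas. Lifts of convex sets and cone factorizations. *Mathematics of Operations Research*, 38(2):248–264, 2013.

[9] D. Grigoriev. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. *Theoretical Computer Science*, 259:613–622, 2001.

[10] B. Herwig. Extending partial isomorphisms for the small index property of many $\omega$-categorical structures. *Israel Journal of Mathematics*, 107:93–123, 1998.

[11] Y. Ishai, E. Kushilevitz, R. Ostrovsky, and A. Sahai. Zero-knowledge proofs from secure multiparty computation. *SIAM Journal on Computing*, 39(3):1121–1152, 2009.

[12] C. Jahel and T. Tsankov. Invariant measures on products and on the space of linear orders. *Journal de l'École polytechnique – Mathématiques*, 9:155–176, 2022.

[13] P. K. Kothari and A. D. Lin. Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300, 2026.

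[14] J. R. Lee, P. Raghavendra, and D. Steurer. Lower bounds on the size of semidefinite programming relaxations. In *Proceedings of STOC*, pages 567–576, 2015.

[15] T. S. Motzkin and E. G. Straus. Maxima for graphs and a new proof of a theorem of Turán. *Canadian Journal of Mathematics*, 17:533–540, 1965.

[16] P. A. Parrilo. *Structured semidefinite programs and semialgebraic geometry methods in robustness and optimization.* PhD thesis, California Institute of Technology, 2000.

[17] N. Pelleriti and S. Pokutta. Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578, 2026.

[18] J. Peña, J. Vera, and L. F. Zuluaga. Computing the stability number of a graph via linear and semidefinite programming. *SIAM Journal on Optimization*, 18(1):87–105, 2007.

[19] G. Schoenebeck. Linear level Lasserre lower bounds for certain $k$-CSPs. In *Proceedings of FOCS*, pages 593–602, 2008.

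[20] L. F. Vargas, J. C. Vera, and P. J. C. Dickinson. Low degree sum-of-squares bounds for the stability number: A copositive approach. arXiv:2509.04949, 2025.

[21] M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences*, 43(3):441–466, 1991.

[22] E. A. Yıldırım. On the accuracy of uniform polyhedral approximations of the copositive cone. *Optimization Methods and Software*, 27(1):155–173, 2012.
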